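# MANDERA via Counting: A Short Proof of Exact Malicious Node Detection

Claude

*Autonomous unpublished manuscript*

## Abstract

MANDERA defends federated learning by ranking the nodes in every parameter dimension and clustering them by the mean and standard deviation of their ranks. Its main theorem says that the benign nodes are asymptotically recovered exactly under Gaussian, sign flipping and zero gradient attacks. In this paper, we give a short proof that derives no limit for the rank variances and uses no genericity argument. Under all three attacks the benign nodes end up in a block of consecutive ranks, and the mean square of consecutive numbers then separates the two groups. One application of Hoeffding's inequality finishes the proof, with an exponential error bound. We also state the side conditions on which the original proof relies, and show by examples that the theorem is false without them.

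## 1 Introduction

Federated learning (FL) trains a shared model from gradients computed at many local nodes. Since the server cannot inspect the local data, a malicious node can submit a fabricated gradient and damage the model. This is known as a Byzantine attack.

Defenses either limit the influence of such messages, as the coordinate-wise median does (Yin et al., 2018), or try to exclude their senders. Blanchard et al. (2017) select messages by their distances to nearby messages. Zhu et al. (2021) propose MANDERA, which uses only coordinate-wise ranks and is therefore unaffected by the scales of the coordinates. Their main result, Theorem 3, asserts exact detection and a vanishing aggregation error.

Their proof has three stages. Three lemmas give Gaussian limits for the messages. Two theorems, proved separately, give the limiting mean and variance of the ranks under each kind of attack. Finally, the benign and malicious limits are argued to differ outside a null set of parameters, and the success of $K$-means is asserted. A revised version (Zhu et al., revised) models the benign messages as exactly Gaussian and expresses the rank moments as integrals. It again states the separation generically, and defers the calculations to a supplement that we have not examined. We know of no other proof.

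In this paper, we work with each node's mean squared distance from the *middle* rank, the score in Mood's (1954) test of scale. Unlike the rank variance, it is a plain average over columns, and the gap between the groups can be counted within one column. The use of exchangeability, the averaging over columns and the block picture for sign flipping come from Zhu et al., whose revision also passes through raw second moments. Our comparison of $K$-means costs is a standard one.

This paper makes three contributions. **(1)** We prove both conclusions of the theorem, for all three attacks and in the original order of limits, from one limit lemma, two short counts and one concentration step. The whole proof is Sections 2.2–2.5 and Appendix A. **(2)** We replace the genericity argument by an explicit gap, and we prove the clustering step. **(3)** We show that the statement is false if read with no side conditions, and that three conditions used in its original proof cannot be dropped.

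## 2 Defense Formalization

### 2.1 Notations

There are $n$ nodes, split into a benign set $\mathcal I_b$ of size $n_1$ and a malicious set $\mathcal I_m$ of size $n_0$, with $1\le n_0<n_1$ fixed. Node $i$ sends row $i$ of $M\in\mathbb R^{n\times p}$. We keep the model of Zhu et al. (2021):

- A benign node $i$ sends the average of $N_i$ sample gradients. All samples are IID, and coordinate $j$ of a sample gradient has mean $\mu_j$ and variance $\sigma_j^2<\infty$.
- With $N^*=\min_{i\in\mathcal I_b}N_i$, we have $N_i/N^*\to1$ as $N^*\to\infty$ (their Equation 14).
- $R_{ij}$ is the rank of $M_{ij}$ in column $j$, with rank 1 for the largest entry and average ranks for ties. The columns of $R$ are independent.

Let $m_b$ be the average benign message. Let $e_i$ and $s_i$ be the mean and standard deviation of row $i$ of $R$. Centre the ranks by $X_{ij}=R_{ij}-\frac{n+1}2$, and put

$$y_i=(a_i,q_i)=\frac1p\sum_{j=1}^p\big(X_{ij},X_{ij}^2\big),\qquad\text{so that}\quad a_i=e_i-\tfrac{n+1}2,\quad q_i=a_i^2+s_i^2. \tag{1}$$

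All our counting rests on one elementary identity:

$$k\text{ numbers spaced one apart, with mean }h,\text{ have mean square }h^2+\frac{k^2-1}{12}. \tag{2}$$

Each lemma below is proved in the text that precedes it.

### 2.2 Behaviour of benign nodes

Fix a column $j$ and let $N^*\to\infty$. Every attack below has the form

$$M_{kj}=\mu_j+W_k+\eta,\qquad k\in\mathcal I_m. \tag{3}$$

Here $\eta$ is common to the malicious nodes and tends to 0 in probability. The offsets $(W_k)$ are exchangeable, almost surely nonzero and independent of the benign data, and their law does not depend on the sample sizes.

Ranks are determined by pairwise comparisons, which are of three kinds.

- Two malicious nodes compare as their offsets do.
- For $k$ malicious and $i$ benign, $M_{kj}-M_{ij}-W_k\to0$ in probability by the law of large numbers. With probability tending to one, the sign of $W_k$ therefore decides the comparison.
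- If $\sigma_j>0$, the benign variables $\sqrt{N^*}(M_{ij}-\mu_j)/\sigma_j$ converge in law to independent standard normals by the central limit theorem. Their order, which is independent of the offsets, thus tends in law to a uniformly random strict order. If $\sigma_j=0$, the benign nodes are all tied.

**Lemma 1.** *Under (3), column $j$ of $R$ converges in law to a ranking that is exchangeable within each group. In this ranking the benign nodes fill $n_1$ consecutive positions, without ties if $\sigma_j>0$. The malicious nodes are ordered by their offsets, with positive offsets before the block and negative offsets after it.*

Ranks are bounded, so for fixed $p$ the limit $y_i^\circ=\lim_{N^*\to\infty}\mathbb E y_i$ exists. It takes one value $y_b^\circ$ on $\mathcal I_b$ and one value $y_m^\circ$ on $\mathcal I_m$. In a limiting column, let $h_b,Q_b$ be the mean and mean square of the centred benign ranks, and define $h_m,Q_m$ likewise. By exchangeability,

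$$y_m^\circ-y_b^\circ\ \text{ is the average over the }p\text{ columns of }\ \mathbb E\,(h_m-h_b,\ Q_m-Q_b). \tag{4}$$

### 2.3 Separation under the Gaussian attack

**Definition 1** (Gaussian attack). *Each malicious node sends $m_b$ plus its own independent $\mathcal N(0,\Sigma)$ noise, where every $\Sigma_{jj}>0$.*

This is (3), with $W_k$ the noise and $\eta=m_{b,j}-\mu_j$. The limiting column has no malicious ties. If the benign nodes are tied, give them the distinct ranks of their block, which raises $Q_b$ and leaves $Q_m$ unchanged. Only $n_0$ positions lie outside the block, so $|h_b|\le n_0/2$, and (2) gives

$$Q_b\le\frac{n_0^2}4+\frac{n_1^2-1}{12}=\frac{n^2-1}{12}-\frac{n_0(n_1-n_0)}6. \tag{5}$$

By (2) again, $(n^2-1)/12$ is the mean square over all nodes. Since $n_0<n_1$, the benign nodes are at least $1/6$ below this average, and so the malicious nodes are above it. In words, a block containing a majority is more central than its complement, wherever it sits.

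**Lemma 2.** *Under the Gaussian attack, $\|y_m^\circ-y_b^\circ\|_\infty\ge1/6$ for every $p$.*

### 2.4 Separation under the sign flipping attack

**Definition 2** (Sign flipping attack). *Each malicious node sends $-rm_b$, for a fixed $r>0$.*

For this attack we take $\mu_j\ne0$ and $\sigma_j>0$, as Equations 17–18 of Zhu et al. (2021) require. Then (3) holds with $W_k=-(1+r)\mu_j$ and $\eta=-r(m_{b,j}-\mu_j)$. In the limiting column the malicious nodes are tied at one end, so

$$h_m=\frac{n_1}2\operatorname{sgn}\mu_j,\qquad h_b=-\frac{n_0}2\operatorname{sgn}\mu_j,\qquad Q_m=\frac{n_1^2}4,\qquad Q_b=\frac{n_0^2}4+\frac{n_1^2-1}{12}.$$

Let $\rho_p$ be the fraction of $j\le p$ with $\mu_j>0$, and substitute in (4).

**Lemma 3.** *Under the sign flipping attack,*

$$y_m^\circ-y_b^\circ=\Big(n\big(\rho_p-\tfrac12\big),\ \frac{\kappa}{12}\Big),\qquad \kappa=2n_1^2+1-3n_0^2. \tag{6}$$

### 2.5 Separation under the zero gradient attack

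**Definition 3** (Zero gradient attack). *Each malicious node sends $-(n_1/n_0)m_b$.*

This is Definition 2 with $r=n_1/n_0$, so Lemma 3 applies.

### 2.6 The guarantee for MANDERA

**Algorithm 1** (MANDERA; Zhu et al., 2021). Compute the points $(e_i,s_i)$. Split them by $K$-means with $K=2$, that is, into two clusters minimizing the sum of squared distances to the cluster means. Return the larger cluster $\hat{\mathcal I}_b$ and its average message $\hat m_b$.

The original proof uses three conditions that its theorem does not list. We assume each in the same or a weaker form.

**(C1) The two limits can be exchanged:** $\lim_{N^*\to\infty}\limsup_{p\to\infty}\|\mathbb Ey_i-y_i^\circ\|_\infty=0$ for each $i$. This holds whenever the two iterated limits of $\mathbb Ey_i$ exist and agree. Zhu et al. make the exchange tacitly in their Appendix C and explicitly in their Appendix D. Proposition 1 below derives (C1) from moment bounds.

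**(C2) Sign flipping is nondegenerate:** under Definitions 2 and 3, either $\kappa\ne0$ or $\liminf_p|\rho_p-\frac12|>0$. When $\rho_p$ converges, as Zhu et al. assume, this says exactly that the two limit points differ, which is the premise of their Appendix E. It is automatic if $n_0\le4n/9$, since then $\kappa>0$.

**(C3) Messages grow subexponentially:** for fixed sample sizes, $\Delta=\max_{i,k}\|M_{i,:}-M_{k,:}\|_2$ satisfies $\mathbb E\Delta^2\le e^{o(p)}$. Their Appendix E treats $\Delta$ as bounded by a constant.

Lemmas 2 and 3 keep the two groups apart, and averaging over columns makes each group tight. This gives the main theorem, which is proved in Appendix A.

**Theorem 1.** *Under any of the three attacks, assume (C1) and (C2). There are $c>0$ and $N_0$ such that, whenever $N^*\ge N_0$,*

$$\mathbb P(\hat{\mathcal I}_b\ne\mathcal I_b)\le4ne^{-cp}\quad\text{for all sufficiently large }p. \tag{7}$$

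*In particular,*

$$\lim_{N^*\to\infty}\lim_{p\to\infty}\mathbb P(\hat{\mathcal I}_b=\mathcal I_b)=1.$$

*If (C3) also holds, then*

$$\lim_{N^*\to\infty}\lim_{p\to\infty}\mathbb E\|\hat m_b-m_b\|_2=0.$$

**Remark 1.** Equation 18 of Zhu et al. (2021) gives the tied malicious nodes distinct ranks. This corresponds to breaking ties at random, independently in each column, instead of averaging them. Our proof covers that convention too. The limiting column then has no ties, so (5) handles all three attacks, and Lemma 3 and (C2) are not needed.

**Remark 2.** If the $N_i$ are equal, $\mathbb Ey_i$ is already constant on each group, for any attack that treats the members of each group symmetrically. Appendix A then applies with $\mathbb Ey_i$ in place of $y_i^\circ$. It gives (7) at a fixed sample size, without (C1), provided the two expectations stay apart as $p\to\infty$.

## 3 Examples

### 3.1 Models that satisfy the conditions

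Let $g_j$ be coordinate $j$ of one sample gradient. Put $w_j=\sqrt{\Sigma_{jj}}$ under the Gaussian attack and $w_j=|\mu_j|$ otherwise.

**Proposition 1.** *Suppose every $\sigma_j>0$, and both $\mathbb E|g_j-\mu_j|^3/\sigma_j^3$ and $\sigma_j/w_j$ are bounded in $j$. Then (C1) holds.*

The proof is in Appendix B. Condition (C2) holds for all the node counts in the original experiments, where $n=100$ and $n_0\le30$. Condition (C3) holds if $|\mu_j|$, $\sigma_j$ and $\Sigma_{jj}$ grow at most polynomially in $j$.

### 3.2 Models in which the guarantee fails

**Proposition 2.** *For each of (C1), (C2) and (C3), some model satisfies all the other assumptions of Theorem 1 but violates one of its two limit statements.*

The models are in Appendix C. In one of them, 9 of 20 nodes flip signs, the signs of the $\mu_j$ alternate, and the probability of exact detection tends to zero along even $p$.

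## 4 Discussion and Conclusion

The guarantee for MANDERA follows from the position of the benign block in a single column. The limiting rank variances are not needed, and the Gaussian shape of the attacker's noise plays no role. The identity (2) also locates the one exceptional case for convergent $\rho_p$: sign flipping with average ranks, $\rho_p\to\frac12$ and $3n_0^2=2n_1^2+1$.

Our analysis keeps the original assumptions of identically distributed data and independent rank columns. The constant $c$ is not optimized and should not be used to predict performance at practical values of $p$.

## Ethics Statement

This work analyses an existing defense. The failure cases are synthetic and serve to mark the scope of its guarantee.

## Reproducibility Statement

No data or computation is used. The proof of Theorem 1 relies only on the law of large numbers, the central limit theorem and Hoeffding's inequality.

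## A Proof of Theorem 1

*Proof.* By Lemmas 2 and 3 and (C2), there is $\gamma\in(0,1]$ with $\|y_m^\circ-y_b^\circ\|_\infty\ge\gamma$ for all large $p$. Put $\varepsilon=\gamma^2/(64n^4)$. By (C1), there is $N_0$ such that, for $N^*\ge N_0$ and all large $p$, every $\mathbb Ey_i$ is within $\varepsilon$ of $y_i^\circ$ in the maximum norm.

**Concentration.** Hoeffding (1963, Theorem 2) shows that an average of $p$ independent variables, each confined to an interval of length $\ell$, deviates from its mean by more than $\varepsilon$ with probability at most $2e^{-2p\varepsilon^2/\ell^2}$. Apply this to the $2n$ averages in (1), with $\ell=n^2$, and put $c=2\varepsilon^2/n^4$. With probability at least $1-4ne^{-cp}$,

$$\|y_i-y_i^\circ\|_\infty\le2\varepsilon\quad\text{for every }i. \tag{8}$$

**Clustering.** Up to a translation, the algorithm clusters the points $z_i=(a_i,s_i)$, which satisfy $\|z_i\|_2=\sqrt{q_i}\le(n-1)/2$. For two nodes $i,k$, write $u=\|y_i-y_k\|_\infty$. Factoring differences of squares and using $(s_i-s_k)^2\le|s_i^2-s_k^2|$, we get

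$$u\le n\|z_i-z_k\|_2,\qquad \|z_i-z_k\|_2^2\le(a_i-a_k)^2+|a_i^2-a_k^2|+|q_i-q_k|\le2nu.$$

Suppose (8) holds. Within a group $u\le4\varepsilon$, so squared distances are at most $8n\varepsilon$. The true partition therefore costs at most $8n^2\varepsilon=\gamma^2/(8n^2)$.

Any other partition puts a benign node $i$ and a malicious node $k$ in one cluster. For this pair $u\ge\gamma-4\varepsilon>\gamma/2$, so that cluster alone costs at least $\frac12\|z_i-z_k\|_2^2>\gamma^2/(8n^2)$. Hence the true partition is the unique minimizer, and its larger part is $\mathcal I_b$. This proves (7).

**Aggregation.** Both $\hat m_b$ and $m_b$ are averages of rows of $M$, so they are at most $\Delta$ apart. They coincide when $\hat{\mathcal I}_b=\mathcal I_b$. By Cauchy–Schwarz, (7) and (C3),

$$\mathbb E\|\hat m_b-m_b\|_2\le\big(4ne^{-cp}\,\mathbb E\Delta^2\big)^{1/2}\to0\qquad(p\to\infty).\qquad\square$$

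## B Proof of Proposition 1

*Proof.* It suffices to show that the convergence in Lemma 1 is uniform in $j$, in total variation. Divide column $j$ by $w_j$, which changes no rank. The offsets are now independent standard normals, or all equal to $1+r$, or all equal to $-(1+r)$.

If uniformity fails, the distance stays bounded away from zero along some sequence $N^*\to\infty$, $j=j(N^*)$. Pass to a subsequence on which the offset law, and hence the limiting ranking law, is constant. Along it, Chebyshev's inequality gives $(M_{ij}-\mu_j)/w_j\to0$ in probability for benign $i$, and therefore $\eta/w_j\to0$. Lyapunov's central limit theorem gives $\sqrt{N^*}(M_{ij}-\mu_j)/\sigma_j\to\mathcal N(0,1)$ in law. These are the only limits used in Section 2.2, so the distance tends to zero, a contradiction. $\square$

## C Proof of Proposition 2

In all three models the gradient coordinates are independent, and every $N_i$ equals an arbitrary fixed $N$. If several partitions are optimal, one is chosen uniformly.

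**Without (C1).** Take $n_0=1$, $n_1=2$, sign flipping with $r=\sqrt3-1$, and $g_j\sim\mathcal N(2^{-j},1)$. Conditions (C2) and (C3) hold.

First suppose that the mean were 0. The benign entries would be $S\pm D$, with $S,D$ IID centred normals. The malicious entry $-rS$ lies between them exactly when $\sqrt3|S|<|D|$, which has probability $1/3$. By the sign symmetries of $S$ and $D$, all six orders would be equally likely.

With the actual means, the rank columns beyond the first $J$ are therefore jointly within $O(\sqrt N2^{-J})$ of uniform columns in total variation. The points $(e_i,s_i)$ depend only on the counts of the six orders, and changing the first $J$ columns shifts these counts by a bounded vector with sum zero. Such a shift changes a uniform multinomial law by $o(1)$ in total variation, because the ratio of the probabilities tends to 1 at counts $p/6+o(p)$.

Let $p\to\infty$ and then $J\to\infty$. The law of the counts approaches its law under uniform columns, where all three nodes are exchangeable. Thus $\limsup_p\mathbb P(\hat{\mathcal I}_b=\mathcal I_b)\le1/3$ for every $N$.

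**Without (C2).** Take $(n_0,n_1)=(9,11)$, so that $\kappa=0$. Use sign flipping, with $\mu_j=(-1)^j$ and $g_j$ uniform on $[\mu_j-\frac12,\mu_j+\frac12]$. Every rank column has exactly its limiting law, so (C1) holds. Also $\Delta^2=O(p)$, so (C3) holds.

Let $p$ be even and $L=11/2$. By Section 2.4, every malicious point $z_k=(a_k,s_k)$ equals $(0,L)$. The benign points have mean squared norm $L^2$ and centroid $(0,t)$ for some $t\le L$. The true partition therefore costs $11(L^2-t^2)$.

Now isolate the benign point farthest from $(0,t)$ and put all other points in one cluster. Measuring that cluster from $(0,t)$ bounds the new cost by

$$10(L^2-t^2)+9(L-t)^2,$$

which is strictly smaller whenever $4L/5<t<L$.

The law of large numbers gives $t\to L$ in probability. Equality $t=L$ forces $a_i=0$ for each benign $i$. That event has probability tending to zero, since $pa_i$ is a sum of $p$ independent uniform variables on $\{-5,\dots,5\}$. Hence $\mathbb P(\hat{\mathcal I}_b=\mathcal I_b)\to0$ along even $p$.

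**Without (C3).** Let nodes 1 and 2 be benign, and let node 3 run the Gaussian attack. With $\lambda_j=e^{j^2}$, take $g_j\sim\mathcal N(0,\lambda_j^2)$ and $\Sigma=\operatorname{diag}(\lambda_j^2)$. Proposition 1 gives (C1), and (C2) is vacuous.

For even $p$, consider the event that the odd columns have ranks $(1,3,2)$, the even columns have ranks $(1,2,3)$, and $M_{1p}-M_{3p}\ge\lambda_p$. The rescaled columns $M_{:,j}/\lambda_j$ are IID with a positive density on $\mathbb R^3$, so this event has probability at least $\beta^p$ for some $\beta=\beta(N)>0$.

On this event $z_2=z_3\ne z_1$. The algorithm returns $\{2,3\}$, and $\hat m_b-m_b=(M_{3,:}-M_{1,:})/2$. Therefore $\mathbb E\|\hat m_b-m_b\|_2\ge\beta^pe^{p^2}/2\to\infty$ along even $p$. $\square$
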